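# POLYNOMIAL-SIZE SPLITTING RELAXATIONS THAT ELIMINATE THE DUALITY GAP OF BALL-CONSTRAINED QUADRATIC PROGRAMS UP TO A FIXED CONSTRAINT TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic programs in $n$ variables with $m$ possibly nonconvex quadratic constraints. One constraint is the unit ball, and all constraint matrices have spectral norm at most one. The case $m=2$ is the extended Celis–Dennis–Tapia (CDT) problem. For every tolerance $0<\varepsilon\le1$ we construct a semidefinite relaxation that does not depend on the objective. For every quadratic objective, its value lies between the true optimal value and the optimal value obtained when each constraint is loosened by $\varepsilon$. The relaxation consists of $n^2(2m)^{O(\varepsilon^{-9})}$ linearly coupled copies of the standard one, so its size is polynomial in $n$ and $m$ for fixed $\varepsilon$. It is built by splitting the feasible region into cells that depend only on $n$, $m$, and $\varepsilon$. The Lasserre hierarchy needs superpolynomial size to give the same guarantee when $m=n$ and $\varepsilon=1/20$. For classical CDT problems satisfying the Slater condition, we obtain a polynomial-size relaxation whose gap, relative to the range of the objective, tends to zero uniformly as $n\to\infty$.

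**Key words.** quadratically constrained quadratic programming, CDT problem, duality gap, disjunctive programming, SDP relaxation

**AMS subject classifications.** 90C20, 90C22, 90C26

## 1. Introduction.

We consider the family of problems

$$
\begin{array}{lll}
(QP_\varepsilon)&\text{minimize}& q_0(d)\\
&\text{subject to}& q_1(d)=\|d\|^2-1\le\varepsilon,\\
&& q_i(d)\le\varepsilon,\quad i=2,\dots,m,
\end{array}\tag{1.1}
$$

where $d\in\mathbb R^n$, $\varepsilon\ge0$, and

$$
q_i(d)=M_i\bullet[d],\qquad [d]:=\begin{bmatrix}1&d^T\\ d&dd^T\end{bmatrix},\qquad M_i=\begin{bmatrix}c_i&b_i^T\\ b_i&Q_i\end{bmatrix}.
$$

The constraints are scaled so that $\|M_i\|\le1$ for $i=1,\dots,m$, which fixes the meaning of $\varepsilon$. The objective is arbitrary. Let $\Omega_\varepsilon$ be the feasible region. The problem to be solved is $(QP):=(QP_0)$, with feasible region $\Omega:=\Omega_0$. For $m=2$ it is the extended CDT problem, and if also $Q_2\succeq0$ it is the classical problem of Celis, Dennis, and Tapia [12].

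The standard semidefinite programming (SDP) relaxation of $(QP)$ is exact for $m=1$, but it can have a gap for $m=2$. Ai and Zhang [1] characterized when this happens. Following the exact reformulation of Sturm and Zhang [23] for a ball with one linear cut, the CDT relaxation has been strengthened by second-order-cone (SOC) constraints [10], by Kronecker products [4], and most recently by the Lorentz separable cone [11]. For concentric ellipsoids, Ben-Tal, Nemirovski, and Roos [8] bounded the error of the standard relaxation by a dilation of the feasible region. Their dilation factor is bounded away from one. Bienstock [9] gave a polynomial-time algorithm for fixed $m$, up to a tolerance in the constraints and the objective, but it does not provide a convex formulation.

Yuan, Wang, Ai, and Shuai [24] took a different route. They split the CDT region by a hyperplane and relax each half separately. They showed that the gap decreases exactly when the hyperplane crosses a segment determined by the relaxed solution, and they asked which splitting makes the gap vanish. They answered this for special classes, including the two-dimensional classical problem. Anstreicher [5] studied repeated branching computationally. In general the hyperplanes in these methods depend on the objective, so they do not yield one convex model of the region. Such a model is what is needed when the objective is itself a variable, as in robust optimization.

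We show that a fixed, polynomial-size system of splittings works for all objectives and any number of constraints. For $0<\varepsilon\le1$ we construct a relaxation $(R)$ such that

$$
v(QP_\varepsilon)\ \le\ v(R)\ \le\ v(QP)\qquad\text{for every quadratic }q_0 .\tag{1.2}
$$

It has $n^2(2m)^{O(\varepsilon^{-9})}$ semidefinite blocks of order $n+1$ (Theorem 4.3). There is no error term in the objective, and neither convexity nor a Slater point is needed. To our knowledge, no polynomial-size relaxation was known to satisfy (1.2) for every fixed $\varepsilon$ and arbitrary $m$. Even for $m=2$, we know of none whose exponent of $n$ is independent of $\varepsilon$.

For constraint satisfaction problems, general polynomial-size SDP relaxations are no stronger than bounded levels of the Lasserre hierarchy [17, 18]; see [16] for recent lower bounds. Proposition 5.3 shows that the present class behaves differently. Our constants are very large, and we make no claim of practical efficiency.

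The construction combines Balas's disjunctive formulation [6] with iteration in the manner of Lovász and Schrijver [19]. The splitting directions come from the sketches of Alon, Matias, and Szegedy [3]. Hashing was used to shrink extended formulations of certain polytopes by Kaibel, Pashkovich, and Theis [15]. Conditioning a relaxed solution until its covariance is small is the idea of global correlation rounding [7]. Guruswami and Sinop [14] accelerated such rounding algorithms by solving only part of a large relaxation, whereas our relaxation is itself small. The final rounding by random signs follows [8].

Section 2 collects the tools. Section 3 defines the relaxation and decomposes its feasible points. Section 4 proves (1.2). Section 5 treats convex constraints and compares the result with the Lasserre hierarchy.

We write $A\bullet B=\operatorname{tr}AB$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For a random vector $x$, put $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$. The optimal value of a problem $(*)$ is $v(*)$, which is $+\infty$ if the problem is infeasible. For a compact $F\subset\mathbb R^n$, put $\mathcal H(F)=\operatorname{conv}\{[d]:d\in F\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

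## 2. Preliminaries.

The standard relaxation of $(QP)$ minimizes $M_0\bullet X$ over the matrices with $X_{00}=1$ in the cone

$$
\mathcal K=\{X\succeq0:\ M_i\bullet X\le0,\ i=1,\dots,m\}.
$$

By the ball constraint, the only $X\in\mathcal K$ with $X_{00}=0$ is zero. Call $X$ *normalized* if $X_{00}=1$. A normalized $X\in\mathcal K$ can be written as

$$
X=[\mu]+\begin{bmatrix}0&0\\0&\Sigma\end{bmatrix},\qquad \Sigma\succeq0,\qquad \|\mu\|^2+\operatorname{tr}\Sigma\le1 .\tag{2.1}
$$

We call $\mu$ its mean and $\Sigma$ its covariance. Let $\tau_r(X)$ be the sum of the $r$ largest eigenvalues of $\Sigma$, or of all of them if $r\ge n$.

The next lemma is the standard second-moment estimate for sketches [2, 3].

**LEMMA 2.1.** *For all $p,n\ge1$ there is an explicit list $\mathcal S(p,n)$ of at most $4p^2n^2$ matrices of size $p\times n$ with the following properties. If $S$ is uniform on the list, then $\mathbb E\,S^TS=I$. Moreover,*

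$$
\mathbb E\|U(S^TS-I)v\|^2\le\frac2p\,\|U\|_F^2\ \mathbb E\|v\|^2\tag{2.2}
$$

*for every fixed matrix $U$ and every random vector $v$ such that $\mathbb E[vv^T\mid S]$ does not depend on $S$.*

*Proof.* Let $2^l$ be the least power of two exceeding $pn$. Assign distinct nonzero elements $\alpha$ of the field $\mathbb F_{2^l}$ to the $pn$ positions of a matrix. For each pair $(a,b)\in\mathbb F_{2^l}^2$, put the sign $(-1)^{\operatorname{Tr}(a\alpha+b\alpha^3)}$ in position $\alpha$. Any four or fewer of the vectors $(\alpha,\alpha^3)$ are linearly independent over $\mathbb F_2$, so the resulting signs $s_{ti}$ are uniform and four-wise independent [2].

Set $S=p^{-1/2}(s_{ti})$. For fixed vectors $u,v$,

$$
u^T(S^TS-I)v=\frac1p\sum_{t=1}^p\sum_{i<j}s_{ti}s_{tj}(u_iv_j+u_jv_i).
$$

The terms are centered and uncorrelated, so the second moment is at most $\frac2p\|u\|^2\|v\|^2$. Summing over the rows of $U$ gives (2.2) for fixed $v$. Both sides are linear in $vv^T$, which gives the general case. ∎

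We also use two standard results.

**LEMMA 2.2** (S-lemma; see [20]). *If a quadratic function $f$ is nonnegative on the ball $\|d-d^*\|\le\rho$, where $\rho>0$, then there is $\lambda\ge0$ such that $f(d)\ge\lambda(\rho^2-\|d-d^*\|^2)$ for all $d$.*

**LEMMA 2.3** (Hoeffding and Hanson–Wright inequalities; see [21] for the latter). *Let $s$ be a vector of independent uniform signs. For every vector $g$, matrix $H$, and $t>0$,*

$$
\mathbb P(|g^Ts|>t)\le2e^{-t^2/(2\|g\|^2)},\qquad
\mathbb P(|s^THs-\operatorname{tr}H|>t)\le2e^{-\min\{t^2/\|H\|_F^2,\ t/\|H\|\}/C}.
$$

## 3. Narrowing the relaxation by fixed splittings.

Fix an integer $r\ge1$ and a number $\delta$ such that $1/\delta$ is an integer at least 2. Both will be chosen in section 4. Put

$$
k=\delta^{-2},\qquad T=26r\delta^{-2},\qquad \Lambda=(3/\delta)^{rk},\qquad N=100\Lambda^2T.\tag{3.1}
$$

None of these numbers depends on $n$.

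We first describe one splitting. Let $S$ be a $T\times n$ matrix with rows $s_t^T$. Tile $\mathbb R^T$ by cubes of side $2h$, where $h=\delta/\sqrt T$, and keep those that meet the ball of radius $1/\delta$ about the origin. Each retained cube, with center $z$, defines a *cell* of $\mathbb R^n$ by

$$
(s_t^Td-z_t+h)(s_t^Td-z_t-h)\le0,\qquad t=1,\dots,T.\tag{3.2}
$$

These are products of two linear functions, as in section 4 of [24]. Their sum is the inequality $\|Sd-z\|^2\le\delta^2$. One further cell, the *outer cell*, is defined by

$$
\|Sd\|^2\ge\delta^{-2}.\tag{3.3}
$$

The cells cover $\mathbb R^n$. The retained cubes lie in a ball of radius $3/\delta$, whose volume is at most $(2\pi e/T)^{T/2}(3/\delta)^T$. Hence there are at most $(7/\delta^2)^T$ cells, including the outer one.

The inequalities of a cell $P$ are linear and homogeneous in $[d]$. Let $\mathcal L_P$ be the cone of symmetric matrices satisfying them. For a convex cone $\mathcal C$, define the Minkowski sum

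$$
\operatorname{split}_S(\mathcal C)=\sum_P(\mathcal C\cap\mathcal L_P).
$$

This is a convex subcone of $\mathcal C$, and it contains every matrix $[d]$ that belongs to $\mathcal C$.

**DEFINITION 3.1.** *For $A\in\mathcal S(N,n)$, set*

$$
\mathcal K^A_0=\mathcal K,\qquad
\mathcal K^A_{j+1}=\bigcap_{B\in\mathcal S(T,N)}\operatorname{split}_{BA}(\mathcal K^A_j).
$$

*The relaxation $(R)$ minimizes $M_0\bullet X$ over*

$$
\mathcal R=\{X:\ X_{00}=1,\ X\in\mathcal K_k^A\text{ for all }A\in\mathcal S(N,n)\}.
$$

**PROPOSITION 3.2.** *We have $\mathcal H(\Omega)\subseteq\mathcal R$. The set $\mathcal R$ has an SDP formulation with at most*

$$
n^2\exp\big(Cr\delta^{-4}\log(1/\delta)\big)
$$

*blocks of order $n+1$, and $O(n^2+m+T)$ linear constraints per block.*

*Proof.* The inclusion follows by induction on $j$ and convexity.

To write the formulation, expand the recursion. There is one block in $\mathcal K$ for each sequence $(A,B_1,P_1,\dots,B_k,P_k)$, where $P_j$ is a cell of $B_jA$. A matrix at an inner node of this tree equals the sum of its children for each choice of the next $B$. Each nonroot matrix satisfies the inequalities of its cell, and all roots equal $X$. The number of blocks is at most

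$$
4N^2n^2\big(4T^2N^2(7/\delta^2)^T\big)^k .
$$

The stated bound follows from (3.1), since $\log N=O(r\delta^{-2}\log(1/\delta))$. ∎

*Note 3.1.* A single splitting involves only $T$ linear forms. The strength of $\mathcal R$ comes from requiring the same matrix to decompose under every splitting in the list. The common factor $A$ ensures that the cost $n^2$ is paid once, rather than in each of the $k$ rounds.

We now show that every point of $\mathcal R$ is an average of points of the standard relaxation whose leading covariance eigenvalues are small on average.

**THEOREM 3.3.** *Every $X\in\mathcal R$ is a finite convex combination $X=\sum_\ell p_\ell Y_\ell$ of normalized matrices $Y_\ell\in\mathcal K$ such that*

$$
\sum_\ell p_\ell\,\tau_r(Y_\ell)\le21\delta^2 .
$$

*Proof.* The proof has four steps.

*Step 1. A random path through the splittings.* Choose $A$ uniformly from $\mathcal S(N,n)$ and set $X^{(0)}=X$. For $j=1,\dots,k$, suppose that the normalized matrix $X^{(j-1)}\in\mathcal K^A_{k-j+1}$ has been chosen. Draw $B_j$ uniformly from $\mathcal S(T,N)$, independently of the past. Fix a decomposition

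$$
X^{(j-1)}=\sum_PX^P,\qquad X^P\in\mathcal K^A_{k-j}\cap\mathcal L_P,
$$

over the cells of $B_jA$. Choose $P_j=P$ with probability $X^P_{00}$, and set $X^{(j)}=X^P/X^P_{00}$. Summands of probability zero are zero matrices. Finally, draw a Gaussian vector $x$ with the mean and covariance of $X^{(k)}$.

Let $\mathcal F_j$ denote the history $(A,B_1,P_1,\dots,B_j,P_j)$. By construction,

$$
\mathbb E\big[[x]\mid\mathcal F_j\big]=X^{(j)},\qquad
\mathbb E\big[[x]\mid\mathcal F_{j-1},B_j\big]=X^{(j-1)},\qquad
\mathbb E\big[[x]\mid A\big]=X .\tag{3.4}
$$

In particular, $\mathbb E[\|x\|^2\mid\mathcal F_j]\le1$.

*Step 2. Labels.* We summarize $\mathcal F_j$ by a label $\ell_j$ that takes at most $(3/\delta)^{rj}\le\Lambda$ values. The label $\ell_0$ is constant.

Suppose that $\ell_{j-1}$ is defined. For each of its values $\ell$, let $\Pi_\ell$ be the orthogonal projector onto the span of $\min\{r,n\}$ leading eigenvectors of $\operatorname{Cov}(x\mid\ell_{j-1}=\ell)$. Fix a $\delta$-net of the unit ball of its range, with at most $(3/\delta)^r$ points. Write $\Pi=\Pi_{\ell_{j-1}}$. Let $w_j$ be a net point nearest to $\Pi\,\mathbb E[x\mid\mathcal F_j]$, and set $\ell_j=(\ell_{j-1},w_j)$.

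The projector $\Pi$ can be correlated with $A$, but it belongs to a deterministic list of at most $\Lambda$ projectors. We use this to prove

$$
\mathbb E\|\Pi x-w_j\|^2\le20\delta^2 .\tag{3.5}
$$

*Step 3. Proof of (3.5).* Write $B=B_j$ and $S=BA$. Define

$$
G=\Pi S^TS\Pi,\qquad W=2(I+G)^{-1}\Pi S^T,\qquad v=(2I-\Pi)x .
$$

Then $WW^T=4G(I+G)^{-2}\preceq I$, and direct multiplication gives

$$
WSx-\Pi x=(I+G)^{-1}\Pi(S^TS-I)v .
$$

Consequently,

$$
\|WSx-\Pi x\|\le\|\Pi(A^TA-I)v\|+\|\Pi A^T(B^TB-I)Av\| .\tag{3.6}
$$

For each fixed label value $\ell$, put $v_\ell=(2I-\Pi_\ell)x$. By (3.4), its conditional second moment given $A$ does not depend on $A$, and $\mathbb E\|v_\ell\|^2\le4$. Bounding the term with the realized label by the sum over all labels, and using (2.2), we obtain

$$
\mathbb E\|\Pi(A^TA-I)v\|^2\le\sum_\ell\mathbb E\|\Pi_\ell(A^TA-I)v_\ell\|^2\le\frac{8\Lambda r}{N}\le\delta^2 .\tag{3.7}
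$$

For the second term of (3.6), condition on $\mathcal F_{j-1}$, which fixes $A$ and $\Pi$. By (3.4) we may apply (2.2) to $B$, so

$$
\mathbb E\|\Pi A^T(B^TB-I)Av\|^2\le\frac2T\,\mathbb E\big[\|A\Pi\|_F^2\,\|Av\|^2\big].\tag{3.8}
$$

Put $\alpha_\ell=\|A\Pi_\ell\|_F^2-\operatorname{rank}\Pi_\ell$ and $\beta_\ell=\mathbb E[\|Av_\ell\|^2\mid A]$. Then

$$
\mathbb E\big[\|A\Pi\|_F^2\,\|Av\|^2\big]\le r\,\mathbb E\|Av\|^2+\sum_\ell\mathbb E\big[|\alpha_\ell|\,\beta_\ell\big].\tag{3.9}
$$

To bound the first term, repeat the argument of (3.7) to get $\mathbb E\|\Pi(A^TA-I)\Pi x\|^2\le2\Lambda r/N\le1$. The Cauchy–Schwarz inequality then gives

$$
\mathbb E\|A\Pi x\|^2=\mathbb E\|\Pi x\|^2+\mathbb E\,x^T\Pi(A^TA-I)\Pi x\le2 .
$$

Also $\mathbb E\|Ax\|^2=\mathbb E\|x\|^2\le1$. Thus $\mathbb E\|Av\|^2\le(2+\sqrt2)^2\le12$.

To bound the second term, note that for a fixed unit vector $u$, the variable $\|Au\|^2$ has mean one and variance at most $2/N$. Summing over an orthonormal basis of the range of $\Pi_\ell$ gives $\|\alpha_\ell\|_{L^2}\le r\sqrt{2/N}$. Diagonalizing $\mathbb E\,v_\ell v_\ell^T$ gives $\|\beta_\ell\|_{L^2}\le4\sqrt{1+2/N}\le7$. The sum in (3.9) is therefore at most $7\Lambda r\sqrt{2/N}\le r$.

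It follows that (3.8) is at most $26r/T=\delta^2$. Together with (3.6) and (3.7), this yields

$$
\|WSx-\Pi x\|_{L^2}\le2\delta .\tag{3.10}
$$

Now define an $\mathcal F_j$-measurable estimate $w$ of $\Pi x$. If $P_j$ corresponds to a cube with center $z$, put $w=Wz$ and $e=\|Sx-z\|$. If $P_j$ is the outer cell, put $w=0$ and $e=\|x\|$. In both cases,

$$
\|\Pi x-w\|\le\|\Pi x-WSx\|+e .
$$

On a cube cell, (3.2) gives $\mathbb E[e^2\mid\mathcal F_j]\le\delta^2$. On the outer cell, $\mathbb E[e^2\mid\mathcal F_j]\le1$. By (3.3) and (3.4), the outer cell has probability at most $\delta^2\,\mathbb E\|Sx\|^2=\delta^2\,\mathbb E\|x\|^2\le\delta^2$. Hence $\mathbb Ee^2\le2\delta^2$, and (3.10) gives $\|\Pi x-w\|_{L^2}\le(2+\sqrt2)\delta$.

The conditional mean $\Pi\,\mathbb E[x\mid\mathcal F_j]$ is at least as good an estimate as $w$, and $w_j$ is within $\delta$ of it. Since $(3+\sqrt2)^2<20$, this proves (3.5).

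*Step 4. Choosing a round.* Let $Y^{(j)}=\mathbb E[[x]\mid\ell_j]$. This is a conditional average of $X^{(j)}$, so it is a normalized element of $\mathcal K$, and its expectation is $X$. Put

$$
V_j=\mathbb E\|x-\mathbb E[x\mid\ell_j]\|^2 .
$$

The vector $w_j+(I-\Pi)\mathbb E[x\mid\ell_{j-1}]$ is a function of $\ell_j$. Using it as an estimate of $x$ and applying (3.5), we get

$$
V_j\le20\delta^2+V_{j-1}-\mathbb E\,\tau_r(Y^{(j-1)}).
$$

Sum over $j=1,\dots,k$, and use $V_0\le1$ and $V_k\ge0$. For some $j<k$ we obtain $\mathbb E\,\tau_r(Y^{(j)})\le20\delta^2+1/k=21\delta^2$. The values of this $Y^{(j)}$, with their probabilities, form the required combination. ∎

## 4. Exact relaxation up to a constraint tolerance.

We first turn the decomposition of Theorem 3.3 into a random point that is usually almost feasible.

**LEMMA 4.1.** *There is an absolute constant $\kappa>0$ with the following property. For every $X\in\mathcal R$ and $0<\varepsilon\le1$, there are a random vector $y$ with $\|y\|\le\sqrt2$ and a matrix $D\succeq0$ such that*

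$$
X=\mathbb E[y]_{\rm lift}+\begin{bmatrix}0&0\\0&D\end{bmatrix},\qquad \operatorname{tr}D\le21\delta^2,
$$

*where $\mathbb E[y]_{\rm lift}$ denotes the expectation of the matrix $[y]$, and*

$$
\mathbb P(y\notin\Omega_{\varepsilon/2})\le84\delta^2/\varepsilon+4m\,e^{-\kappa r\varepsilon^2}.\tag{4.1}
$$

*Proof.* Choose $\ell$ with probability $p_\ell$ as in Theorem 3.3. Let $Y_\ell$ have mean $\mu$ and covariance $\sum_j\lambda_ju_ju_j^T$, with orthonormal $u_j$ and nonincreasing $\lambda_j$. Put $D_\ell=\sum_{j\le r}\lambda_ju_ju_j^T$, and let $\Gamma$ have the columns $\sqrt{\lambda_j}\,u_j$ for $j>r$. By (2.1),

$$
\|\Gamma\|^2\le1/r,\qquad \|\mu\|^2+\|\Gamma\|_F^2\le1 .
$$

Set $y=\mu+\Gamma s$, where $s$ consists of independent uniform signs, and $D=\sum_\ell p_\ell D_\ell$. Then $\|y\|\le\|\mu\|+\|\Gamma\|_F\le\sqrt2$, and the assertions about $X$ and $D$ hold.

By Markov's inequality, $\operatorname{tr}D_\ell>\varepsilon/4$ has probability at most $84\delta^2/\varepsilon$. Fix any other $\ell$. For $i\ge1$,

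$$
\mathbb E[q_i(y)\mid\ell]=M_i\bullet Y_\ell-Q_i\bullet D_\ell\le\varepsilon/4 .
$$

The deviation of $q_i(y)$ from this mean is $g^Ts+(s^THs-\operatorname{tr}H)$, where

$$
g=2\Gamma^T(Q_i\mu+b_i),\qquad H=\Gamma^TQ_i\Gamma .
$$

Since $\|M_i\|\le1$, we have $\|g\|^2\le8/r$, $\|H\|\le1/r$, and $\|H\|_F^2\le1/r$. Lemma 2.3 with $t=\varepsilon/8$ gives $\mathbb P(q_i(y)>\varepsilon/2\mid\ell)\le4e^{-\kappa r\varepsilon^2}$. A union bound over $i$ proves (4.1). ∎

Lemma 4.1 alone would leave an error proportional to the norm of the objective. The next lemma removes it. A quadratic function that is nonnegative on $\Omega_\varepsilon$ can be negative elsewhere only in proportion to its values on $\Omega_{\varepsilon/2}$.

**LEMMA 4.2.** *Let $0<\varepsilon\le1$, let $f$ be a quadratic function that is nonnegative on $\Omega_\varepsilon$, and let $d^*\in\Omega_{\varepsilon/2}$. Then*

$$
f(d)\ge-\frac{64f(d^*)}{\varepsilon^2}\,\|d-d^*\|^2\qquad\text{for all }d\in\mathbb R^n .\tag{4.2}
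$$

*In particular, the matrix $Q$ of the quadratic part of $f$ satisfies $Q\succeq-64f(d^*)\varepsilon^{-2}I$.*

*Proof.* Put $\rho=\varepsilon/8$. We have $1+\|d^*\|^2\le5/2$. Thus, for $\|u\|\le\rho$ and $i\ge1$,

$$
|q_i(d^*+u)-q_i(d^*)|\le2\sqrt{5/2}\,\rho+\rho^2\le\varepsilon/2 .
$$

So $\Omega_\varepsilon$ contains the ball of radius $\rho$ about $d^*$. Take $\lambda$ from Lemma 2.2. Evaluating at $d^*$ gives $\lambda\le f(d^*)/\rho^2$, and (4.2) follows. Letting $d$ tend to infinity along rays gives the bound on $Q$. ∎

**THEOREM 4.3.** *Let $q_1(d)=\|d\|^2-1$, let $\|M_i\|\le1$ for $i=1,\dots,m$, and let $0<\varepsilon\le1$. In Definition 3.1 take*

$$
1/\delta=\big\lceil(10^5/\varepsilon^3)^{1/2}\big\rceil,\qquad
r=\big\lceil\kappa^{-1}\varepsilon^{-2}\log(4000m/\varepsilon^2)\big\rceil .
$$

*Then*

$$
\mathcal H(\Omega)\subseteq\mathcal R\subseteq\mathcal H(\Omega_\varepsilon).\tag{4.3}
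$$

*Consequently, $v(QP_\varepsilon)\le v(R)\le v(QP)$ for every quadratic objective. The formulation of $\mathcal R$ has at most $n^2(2m)^{C\varepsilon^{-9}}$ blocks of order $n+1$ and at most $n^4(2m)^{C\varepsilon^{-9}}$ linear constraints.*

*Proof.* The first inclusion and the size bounds follow from Proposition 3.2, because

$$
r\delta^{-4}\log(1/\delta)=O\big(\varepsilon^{-8}\log(2/\varepsilon)\log(2m/\varepsilon)\big)=O\big(\varepsilon^{-9}\log(2m)\big).
$$

Let $X\in\mathcal R$. The set $\mathcal H(\Omega_\varepsilon)$ is compact and convex, and it lies in the hyperplane of normalized matrices. By separation, it suffices to prove $M\bullet X\ge0$ whenever $f(d)=M\bullet[d]$ is nonnegative on $\Omega_\varepsilon$.

Take $y$ and $D$ from Lemma 4.1, and put $\theta=\mathbb P(y\notin\Omega_{\varepsilon/2})$. Our choice of parameters gives

$$
\theta\le0.00184\,\varepsilon^2,\qquad \operatorname{tr}D\le0.00021\,\varepsilon^2 .\tag{4.4}
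$$

In particular, $\Omega_{\varepsilon/2}$ is nonempty. Let $d^*$ minimize $f$ on this set, and put $f^*=f(d^*)\ge0$.

If $y\in\Omega_{\varepsilon/2}$, then $f(y)\ge f^*$. Otherwise we use (4.2) together with $\|y-d^*\|^2\le(\sqrt2+\sqrt{3/2})^2<7$. With $Q$ as in Lemma 4.2, we obtain

$$
\begin{aligned}
M\bullet X=\mathbb Ef(y)+Q\bullet D
&\ge f^*\Big(1-\theta-\frac{64}{\varepsilon^2}(7\theta+\operatorname{tr}D)\Big)\\
&\ge f^*\Big(1-\frac{64}{\varepsilon^2}(8\theta+\operatorname{tr}D)\Big).
\end{aligned}
$$

By (4.4), $8\theta+\operatorname{tr}D<0.015\,\varepsilon^2<\varepsilon^2/64$. Hence $M\bullet X\ge0$, which proves (4.3). Minimizing $M_0\bullet X$ over the three sets gives the inequalities between the optimal values. ∎

*Note 4.1.* For the extended CDT problem, the number of blocks is $n^22^{O(\varepsilon^{-9})}$. Further constraints that are valid on the feasible part of a cell, such as the SOC constraints of [24], may be added without affecting (4.3).

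## 5. Classical CDT problems and a comparison with the Lasserre hierarchy.

For convex constraints, the tolerance can be replaced by a small dilation of the feasible region. This also bounds the gap of the unperturbed problem. Write

$$
\Delta(q_0)=\max_\Omega q_0-\min_\Omega q_0 .
$$

**COROLLARY 5.1.** *In the setting of Theorem 4.3, suppose that all constraints are convex and that $q_i(\bar d)\le-\gamma$ for all $i\ge1$, for some point $\bar d$ and some $0<\gamma\le1$. For $0<\varepsilon\le1$, the relaxation built with tolerance $\gamma\varepsilon$ has at most $n^2(2m)^{C(\gamma\varepsilon)^{-9}}$ blocks and satisfies*

$$
\mathcal H(\Omega)\subseteq\mathcal R\subseteq\mathcal H\big(\bar d+(1+\varepsilon)(\Omega-\bar d)\big).\tag{5.1}
$$

*For every quadratic objective,*

$$
0\le v(QP)-v(R)\le8\varepsilon\,\Delta(q_0).\tag{5.2}
$$

*Proof.* If $d\in\Omega_{\gamma\varepsilon}$, convexity gives

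$$
q_i\Big(\frac{d+\varepsilon\bar d}{1+\varepsilon}\Big)\le\frac{\gamma\varepsilon-\varepsilon\gamma}{1+\varepsilon}=0 .
$$

So (5.1) follows from Theorem 4.3.

For $d\in\Omega$, the quadratic polynomial $\varphi(t)=q_0(\bar d+t(d-\bar d))-v(QP)$ maps $[0,1]$ into $[0,\Delta(q_0)]$. Interpolation at $0$, $1/2$, and $1$ gives

$$
\varphi(1+\varepsilon)=\varepsilon(1+2\varepsilon)\varphi(0)-4\varepsilon(1+\varepsilon)\varphi(\tfrac12)+(1+\varepsilon)(1+2\varepsilon)\varphi(1)\ge-8\varepsilon\,\Delta(q_0).
$$

Together with (5.1), this proves (5.2). ∎

When $m$ is fixed, no scaling assumption or quantitative Slater margin is needed.

**COROLLARY 5.2.** *Let $\Omega\subset\mathbb R^n$ be a bounded set defined by $m$ convex quadratic inequalities that satisfy the Slater condition. For every $0<\varepsilon\le1$ there is a relaxation satisfying (5.1) and (5.2), with $\bar d$ the analytic center, that has at most $n^2\exp(Cm^{19}\varepsilon^{-9})$ blocks of order $n+1$.*

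*In particular, for all sufficiently large $n$, every classical CDT region satisfying the Slater condition has a relaxation with at most $n^3$ such blocks for which*

$$
v(QP)-v(R)\le C(\log n)^{-1/9}\,\Delta(q_0)\qquad\text{for every quadratic }q_0 .
$$

*Proof.* Denote the constraints by $g_i\le0$. The analytic center maximizes $\sum_i\log(-g_i)$ over the strictly feasible points. Move it to the origin and scale the constraints so that

$$
g_i(d)=d^TA_id+2a_i^Td-1,\qquad A_i\succeq0 .
$$

Stationarity gives $\sum_ia_i=0$.

Let $d\in\Omega$. Summing the constraints gives $\sum_id^TA_id\le m$. Also, the numbers $a_i^Td$ are at most $1/2$ and sum to zero, so $\sum_i|a_i^Td|\le m$. Hence

$$
d^THd\le2m^2,\qquad\text{where } H=\sum_i(A_i+a_ia_i^T).
$$

The matrix $H$ is positive definite, since a null vector would span a line in $\Omega$. After a linear change of variables we may assume $H=2m^2I$.

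Now $\Omega$ lies in the unit ball, and the matrix of each $g_i$ has norm at most $2m^2+\sqrt2m\le4m^2$. Apply Corollary 5.1 to the ball constraint and the constraints $g_i/(4m^2)\le0$, with $\gamma=1/(4m^2)$. Affine changes of $d$ act linearly on $[d]$, so the conclusion carries over to the original coordinates.

For the last assertion, take $m=2$ and let $\varepsilon$ be a suitable constant multiple of $(\log n)^{-1/9}$. ∎

Finally, we show that the Lasserre hierarchy cannot replace $\mathcal R$ in Theorem 4.3. Its level $L$ consists of the linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2L$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$, and $\tilde{\mathbb E}q_ip^2\le0$ for $i\ge1$, whenever the degrees permit [17]. Its moment matrix has order $\binom{n+L}{L}$.

We use the following theorem of Grigoriev [13] and Schoenebeck [22]. For every sufficiently large $t$, there is a system of $E\le Ct$ equations $x_ax_bx_c=\sigma$ in at most $t$ variables, each with three distinct indices and its own sign $\sigma$, that has two properties:

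1. Every assignment of signs violates at least $E/3$ equations.
2. Some linear functional on the polynomials of degree at most $t/C$ maps $1$ to $1$, is nonnegative on squares, and vanishes on all multiples of the $x_i^2-1$ and the $x_ax_bx_c-\sigma$ within that degree.

**PROPOSITION 5.3.** *For every sufficiently large $n$ there is an instance of (1.1) with $m=n$ such that $\Omega_{1/20}$ is empty, while the Lasserre relaxation is feasible at all levels up to $(\log n)/C$. Any level satisfying (1.2) with $\varepsilon=1/20$ on this instance therefore has a moment matrix of order at least $n^{(\log n)/C}$.*

*Proof.* Take the system above and discard unused variables. Let $w_i$ be the number of occurrences of $x_i$ divided by $3E$, so that $\sum_iw_i=1$. Put $d_i=\sqrt{w_i}\,x_i$. Impose the ball constraint and, for all choices of the signs $\pm$, the constraints

$$
\sum_i\pm\,w_i(x_i^2-1)\le0,\qquad
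\frac1{3E}\sum_{\text{equations}}\pm\,(x_ax_b-\sigma x_c)\le0 .
$$

The matrices of the first family are diagonal and have norm at most one. Those of the second family also have norm at most one, because

$$
|x_ax_b-\sigma x_cd_0|\le\tfrac12(x_a^2+x_b^2+x_c^2+d_0^2)
$$

for a homogenizing variable $d_0$. There are at most $1+2^t+2^{Ct}$ constraints. Choose $t$ proportional to $\log n$ so that this is at most $n$. Repeat constraints to reach $m=n$, and add variables that occur only in the ball constraint to reach dimension $n$.

Suppose that $d\in\Omega_\varepsilon$. Then

$$
\sum_iw_i|x_i^2-1|\le\varepsilon,\qquad \sum_{\text{equations}}|x_ax_b-\sigma x_c|\le3E\varepsilon .
$$

An equation violated by the signs of $x$ satisfies $|x_ax_b-\sigma x_c|\ge|x_c|\ge1-|x_c^2-1|$. So at most $6E\varepsilon$ equations are violated. For $\varepsilon=1/20$ this contradicts property 1.

On the other hand,

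$$
x_ax_b-\sigma x_c=x_c(x_ax_bx_c-\sigma)-x_ax_b(x_c^2-1).
$$

Extend the functional of property 2 by setting the added variables to zero. It vanishes on all multiples of all our constraints up to degree $t/C-2$. It is therefore feasible at every level up to a constant multiple of $\log n$. ∎

On these instances the polynomial-size relaxation of Theorem 4.3 with $\varepsilon=1/20$ is infeasible. We have not determined the best dependence on $\varepsilon$. In particular, we leave open whether (5.2) can be achieved for the classical CDT problem with size polynomial in both $n$ and $1/\varepsilon$.
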